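\documentclass[pre,aps,onecolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal payoffs of tacit coalitions in the minority game\\ and in other games with a public signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what $m$ agents who use a common strategy, but have no names, no direct communication and no shared random numbers, can guarantee themselves in a repeated game. The other agents may collude against them, and may see their current choices. We treat all finite games with $K$ options in which the $m$ agents are interchangeable, and the payoff of each is a non-negative function of her own choice and a public signal. We give an exact variational formula for the best long-time payoff. We show that it is always at least $m/(m+\min(K,m)-1)$ times what the same agents could guarantee under central direction. This factor exceeds $1/2$, and is best possible for every $m$ and $K$. In the minority game, the optimum per agent is $\mu/(2\mu+1)$, with $\mu=\lfloor m/2\rfloor$, and a single win-stay, lose-shift rule attains it for all $m$ and all sizes of the population. If the agents instead use unequal constant shift probabilities with a bounded sum, their total daily payoff falls below $m/2$ by $\frac18\ln m+O(1)$ in the worst case.
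\end{abstract}

\maketitle

\section{Introduction}

The Minority Game (MG) of Challet and Zhang~\cite{cz} is a standard model of agents who compete for a scarce resource and interact only through an aggregate. Each day, $2N+1$ agents choose between two restaurants, and those in the less crowded one win. At most $N$ agents can win, and random choice falls short of this by an amount of order $\sqrt N$. Several ways of closing the gap are known. Reents, Metzler and Kinzel showed that the shortfall is of order one if winners stay and losers shift with a probability of order $1/N$~\cite{rmk}. Dhar, Sasidevan and Chakrabarti used the attendance figures to reach the best split quickly~\cite{dsc}, and Sasidevan and Dhar studied rational agents who discount the future~\cite{sd}. Rajpal and Dhar gave a protocol that leads, in a time of order $N$, to a cycle in which everyone wins on $N$ days out of $2N+1$~\cite{rd}. Related work in game theory concerns symmetric strategies in repeated games~\cite{ch,kpr,cf} and equilibria of the repeated MG~\cite{rss}.

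Rajpal and Dhar draw attention to two difficulties. The first is that a few agents can do better than the cycle allows, by arranging to make opposite choices. They ask how such a coalition could arise without communication, and then set coalitions aside by an assumption about preferences. The second is that their protocol needs every agent to follow the same instructions. They note that assuming this may beg the question of how coordination comes about.

Both difficulties lead to one problem. Suppose that only $m$ agents adopt a strategy. They have no names, cannot recognize or talk to each other, and have only private random numbers. We call them a \emph{tacit coalition}. The other agents know the strategy, and may act together to defeat it, even after seeing the current choices of the coalition. How much can the coalition guarantee? It cannot rely on first handing out identification numbers, since the others can corrupt the attendance record, or pose as members for ever.

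We solve this problem for all finite games in which the members are interchangeable, and the payoff of each is a non-negative function of her own choice and a public signal. The signal may be coarse or noisy. Theorem~\ref{thm:value} gives a formula for the best long-time total payoff $W$. Our main result, Theorem~\ref{thm:ratio}, compares it with the payoff $V$ that the same agents could guarantee if a central authority told each of them what to do. With $K$ options,
\begin{equation}
W\ \ge\ \frac{m}{m+\min(K,m)-1}\,V ,
\label{eq:main}
\end{equation}
and the factor cannot be improved for any $m$ and $K$. Thus, against such opponents, names, communication and shared randomness together are worth less than a factor of two. On a single day they can be worth a factor exponential in $m$. For $K=2$ and even $m$, the MG is a worst case of (\ref{eq:main}).

For the MG we obtain more. The rule of Ref.~\cite{rmk}, with shift probability $t^{-1/2}$ on day $t$, is optimal for all $m$ and $N$ at once. An agent can therefore adopt it without knowing how many others do. We also find, up to an additive constant, the worst-case cost of not agreeing on the shift probability, when each agent uses her own small constant. Opponents with other strategies, and individual shift probabilities, were both listed as questions for further study in Ref.~\cite{rmk}.

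Teams whose members randomize independently against an adversary were studied by von Stengel and Koller~\cite{vsk}, and recently in Ref.~\cite{brice}. There, different members may use different strategies. The closest general result on identical strategies that we know of is that of Guan, Afshari and Tsiotras~\cite{gat}. For finite-horizon games between large teams, with individual states and under Lipschitz conditions, they show that identical strategies are within $O(m^{-1/2})$ of optimal. Our games have no individual states, and we consider long times, but (\ref{eq:main}) is sharp and needs no continuity in the occupation numbers. The proof of Theorem~\ref{thm:value} adapts the method of Aumann and Maschler~\cite{am}, in which the informed side conceals what it knows and the other side uses an approachability strategy~\cite{blackwell}. Here the concealed fact is who belongs to the coalition. The proof of Theorem~\ref{thm:ratio} rests on a new partition lemma, which extends a case of a theorem of Hill on fair division~\cite{hill}.

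The plan of the paper is the following. Section~\ref{sec:model} defines the model. Section~\ref{sec:upper} derives an upper bound on $W$, and Section~\ref{sec:strategy} constructs a strategy that attains it. Section~\ref{sec:ratio} proves (\ref{eq:main}). Section~\ref{sec:mg} treats the MG, Section~\ref{sec:time} the time required, and Section~\ref{sec:unequal} unequal shift probabilities. Section~\ref{sec:summary} contains a summary and some open questions.

\section{Definition of the Model}
\label{sec:model}

There are $m$ agents, called \emph{followers}, each of whom chooses one of $K$ restaurants on each day $t=1,2,\ldots$. Let $X=(X_1,\ldots,X_K)$ be their occupation vector, so that $X_a$ followers are in restaurant $a$. The remaining agents, called \emph{outsiders}, choose a joint move $b$ from a finite set. A signal $s$ is then drawn from a finite set, with a law $\pi(\cdot\,|X,b)$, and is announced to all. A follower in restaurant $a$ receives $u(a,s)$. Payoffs are non-negative, and we choose units so that $0\le u\le1$. We write $G_t$ for the total payoff of the followers on day $t$.

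In the MG, $K=2$, there are $n=2N+1$ agents in all, and $n-m$ of them are outsiders. The signal is the attendance, and $u=1$ in the restaurant with at most $N$ visitors, while $u=0$ in the other. The El Farol Bar problem, and versions of these games with many restaurants or noisy attendance figures, are also included, provided that the signal determines the payoffs.

Follower $i$ has a private seed $\theta_i$, which supplies all her random numbers. The seeds are independent and uniform in $[0,1]$. A \emph{strategy} is a sequence of measurable functions $\sigma_t$, the same for all followers. On day $t$, follower $i$ chooses $\sigma_t(\theta_i,s_1,\ldots,s_{t-1})$. This allows her to remember all her earlier choices.

The outsiders know $\sigma$, but not the seeds. They may use any joint randomized rule that depends on the past and on the choices of the individual followers, including those of the current day. We call them \emph{impartial} if they use these choices only through the occupation vectors. Outsiders who see only the past attendance, as in the usual MG, are impartial, and all our guarantees hold against them too.

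The value of the tacit coalition is
\begin{equation}
W=\sup_{\sigma}\ \inf_{\rm outsiders}\ \liminf_{T\to\infty}\ \frac1T\,\E\sum_{t=1}^T G_t .
\end{equation}
Let $\Pi(X)$ be the convex hull of the laws $\pi(\cdot\,|X,b)$. These are the laws of the signal that the outsiders can produce when the followers are arranged as $X$. For a law $\nu$, put $u(a,\nu)=\sum_s\nu(s)u(a,s)$. A centrally directed coalition can select any $X$, and the outsiders then respond to it. Its guaranteed payoff per day is therefore
\begin{equation}
V=\max_X\ \min_{\nu\in\Pi(X)}\ \sum_a X_a\,u(a,\nu).
\label{eq:V}
\end{equation}
Clearly $W\le V\le m$. In the MG, $V=\lfloor m/2\rfloor$.

\section{An Upper Bound on the Payoff of a Tacit Coalition}
\label{sec:upper}

Consider first the MG with three agents, two of whom are followers. With central direction, the two go to different restaurants and earn $1$ per day. But if they are a tacit coalition, the third agent can simply use their strategy, with a seed of her own. The three agents are then exchangeable, and at most one wins on any day. Hence $W\le2/3$.

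In general, the outsiders can simulate any number of fictitious followers, and keep it uncertain which followers are real. Take $M\ge m$ labels, and let $\Omega_M$ be the set of $m$-element subsets of $\{1,\ldots,M\}$. For a probability distribution $q$ on $\Omega_M$, define the weight of the label $v$ by
\begin{equation}
w_v=\sum_{\omega\ni v}q_\omega,\qquad\text{so that}\qquad 0\le w_v\le1,\quad \sum_v w_v=m .
\label{eq:w}
\end{equation}
For a set $B$ of labels, $w(B)$ denotes its total weight. A \emph{plan} is a map $f$ from labels to restaurants. If the followers carry the labels in $\omega$, the plan gives the occupation vector $X(f,\omega)$, with entries $|\omega\cap f^{-1}(a)|$. Define
\begin{equation}
\Phi(q)=\max_f\ \min\Big\{\sum_v w_v\,u(f(v),\nu)\ :\ \nu\in\Pi(X(f,\omega))\text{ for all }\omega\text{ with }q_\omega>0\Big\},
\label{eq:Phi}
\end{equation}
where the minimum of an empty set is $+\infty$. The constraint says that the outsiders can produce $\nu$ whichever $\omega$ is the real one.

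\begin{theorem}
\label{thm:value}
For every game of Section~\ref{sec:model},
\[
W=\inf_{M,\,q}\Phi(q).
\]
There is a strategy for which, whatever the outsiders do, $\liminf_T T^{-1}\sum_{t\le T}G_t\ge W$ almost surely. Against impartial outsiders, it gives each follower a long-time average of at least $W/m$, almost surely.
\end{theorem}

Denote the infimum by $W^*$. Taking $M=m$ shows that $W^*\le V$. We prove here that $W\le W^*$, and the rest of the theorem in the next section.

Fix a strategy $\sigma$, and a $q$ with $\Phi(q)<\infty$. For each plan $f$, fix a minimizer $\nu(f)$ in (\ref{eq:Phi}). The outsiders draw $\omega$ from $q$, and privately attach its $i$-th smallest label to follower $i$. They draw independent seeds for the other $M-m$ labels. Given $\omega$, the $M$ seeds are independent and uniform. Hence the array $\Theta$ of seeds, indexed by labels, is independent of $\omega$.

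On day $t$, let $f_t(v)$ be the choice that $\sigma$ prescribes for the seed with label $v$. The outsiders know $f_t$, as they see the real choices and compute the others. They choose their move so that $s_t$ has the law $\nu(f_t)$. This is possible because $\nu(f_t)\in\Pi(X(f_t,\omega))$. The law $\nu(f_t)$ depends only on $\Theta$ and the earlier signals. By induction, $(\Theta,s_1,\ldots,s_t)$ is independent of $\omega$. Therefore, on every day,
\begin{equation}
\E\,G_t=\E\sum_{v\in\omega}u(f_t(v),s_t)=\E\sum_v w_v\,u(f_t(v),\nu(f_t))\le\Phi(q).
\end{equation}
This proves $W\le W^*$.

\section{A Strategy That Attains the Bound}
\label{sec:strategy}

The followers will not try to find out who they are. Each picks a label at random. For \emph{every} set $\omega$ of $m$ labels, they keep an account of what a coalition with these labels would have earned. The accounts depend only on the public signals. The next plan is chosen to favor the sets whose accounts are lowest. We show that all the accounts then grow fast enough, and so the true one does.

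We use the standard bound for exponential weights (Ref.~\cite{cbl}, Theorem 2.2). Let $U^1,\ldots,U^J$ be real functions on a finite set $\Omega$, each taking its values in some interval of length $R$. Let $q^j$ be the distribution
\begin{equation}
q^j_\omega\propto\exp\Big[-\eta\sum_{i<j}U^i(\omega)\Big],\qquad \eta=\frac1R\sqrt{\frac{8\ln|\Omega|}{J}} .
\label{eq:weights}
\end{equation}
Then, for every $\omega^*\in\Omega$,
\begin{equation}
\sum_{j=1}^J U^j(\omega^*)\ \ge\ \sum_{j=1}^J\sum_\omega q^j_\omega U^j(\omega)-R\sqrt{\tfrac12J\ln|\Omega|}.
\label{eq:hedge}
\end{equation}
The inequality is deterministic, so $U^j$ may depend on $q^j$ in any way.

Fix $0<\delta<1$ and $M\ge m^3/\delta$. For $\Lambda>0$, define the score
\begin{equation}
U_\Lambda(\omega,f,\nu)=\sum_{v\in\omega}u(f(v),\nu)+\Lambda\,d\big(\nu,\Pi(X(f,\omega))\big),
\label{eq:score}
\end{equation}
where $d$ is the Euclidean distance. The second term credits the sets that are inconsistent with the signals, so that no effort is spent on them. Let
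\[
\Phi_\Lambda(q)=\max_f\min_\nu\sum_\omega q_\omega U_\Lambda(\omega,f,\nu),
\]
where now $\nu$ runs over all laws of the signal. This function is continuous in $q$ and non-decreasing in $\Lambda$.

We claim that $\sup_\Lambda\Phi_\Lambda(q)\ge\Phi(q)$. Take a plan $f$ that attains the maximum in (\ref{eq:Phi}), and minimizers $\nu_\Lambda$ for this $f$. If the minima are unbounded as $\Lambda\to\infty$, there is nothing to prove. Otherwise, every limit point of $\nu_\Lambda$ satisfies the constraint in (\ref{eq:Phi}), and the claim follows. Thus the open sets $\{q:\Phi_\Lambda(q)>W^*-\delta\}$ increase with $\Lambda$ and cover the compact simplex of distributions on $\Omega_M$. We can therefore fix $\Lambda$ so that
\begin{equation}
\Phi_\Lambda(q)>W^*-\delta\qquad\text{for all }q.
\label{eq:uniform}
\end{equation}

An \emph{epoch} consists of $J$ blocks of $\ell$ days each, and is played as follows.
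\begin{itemize}
\item At its start, each follower draws a new label, uniformly from $\{1,\ldots,M\}$.
\item Before block $j$, everyone computes $q^j$ from (\ref{eq:weights}), with $\Omega=\Omega_M$ and $R=m+2\Lambda$. Let $f^j$ be the first plan, in a fixed order, that attains the maximum in $\Phi_\Lambda(q^j)$.
\item Throughout the block, a follower with label $v$ goes to $f^j(v)$.
\item With $\nu^j$ the empirical distribution of the signals in the block, everyone sets $U^j(\omega)=U_\Lambda(\omega,f^j,\nu^j)$.
\end{itemize}
By (\ref{eq:uniform}), we have $\sum_\omega q^j_\omega U^j(\omega)>W^*-\delta$, whatever $\nu^j$ turns out to be.

Suppose that the labels are distinct, and form the set $\omega^*$. The first term of $U^j(\omega^*)$ is then the actual average of $G_t$ over block $j$. Each signal of the block has, given all that precedes it, a law in the convex set $\Pi(X(f^j,\omega^*))$. The average of these laws lies in the same set. It differs from $\nu^j$ by an average of $\ell$ martingale differences, each of mean square norm at most $1$. So the second term of $U^j(\omega^*)$ has expectation at most $\Lambda/\sqrt\ell$.

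The labels fail to be distinct with probability at most $m^2/M$, which costs at most $\delta$ per day. By (\ref{eq:hedge}), the expected average of $G_t$ over the epoch, given everything before the epoch, is at least
\begin{equation}
W^*-2\delta-\frac{\Lambda}{\sqrt\ell}-(m+2\Lambda)\sqrt{\frac{\ln|\Omega_M|}{2J}}.
\end{equation}
We choose $\ell$ and $J$ so large that this is at least $W^*-3\delta$.

Now play one epoch after another. Let $\delta$ tend to zero so slowly that the $i$-th epoch has length $O(i^{1/4})$. The total payoff in this epoch, less its conditional expectation, is a martingale difference of size $O(i^{1/4})$. By the strong law for martingales, the sum of the first $i$ differences is almost surely $o(i)$. These epochs last at least $i$ days, and an unfinished epoch is negligible. Hence $\liminf T^{-1}\sum_{t\le T}G_t\ge W^*$ almost surely, and Fatou's lemma gives $W\ge W^*$.

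If the outsiders are impartial, the followers are exchangeable within each epoch, given the past, because their labels are new. Each then has $1/m$ of the conditional expected payoff, and the same argument applies to her alone. This completes the proof of Theorem~\ref{thm:value}.

\section{Comparison with a Centrally Directed Coalition}
\label{sec:ratio}

\begin{theorem}
\label{thm:ratio}
For every game of Section~\ref{sec:model},
\[
\frac{m}{m+\min(K,m)-1}\,V\ \le\ W\ \le\ V .
\]
For every $m$ and $K$, there is such a game with $V>0$ in which the first inequality is an equality.
\end{theorem}

Given $q$, we need a plan with two properties. For at least one possible set of real labels, it must produce the optimal arrangement exactly. Outsiders who wish to reveal nothing must then act as if they faced that arrangement. It must also put enough weight into every restaurant, since the outsiders decide which restaurants pay. The following lemma shows that both can be done together. For equal $z_a$, and without the condition involving $\omega_0$, it is a case of Hill's theorem~\cite{hill}.

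\begin{lemma}
\label{lem:partition}
Let $q$ be a distribution on $\Omega_M$, with the weights (\ref{eq:w}). Let $z_1,\ldots,z_k$ be positive integers with sum $m$, and let $\rho=m/(m+k-1)$. There are a set $\omega_0$ with $q_{\omega_0}>0$, and a partition of the labels into boxes $B_1,\ldots,B_k$, such that
\[
|B_a\cap\omega_0|=z_a\qquad\text{and}\qquad w(B_a)\ge\rho z_a\qquad\text{for all }a .
\]
\end{lemma}

\begin{proof}
We may assume $z_1\le\cdots\le z_k$, so that $z_1+\cdots+z_j\le jm/k$. As $1-\rho=\rho(k-1)/m$, this gives
\begin{equation}
(1-\rho)(z_1+\cdots+z_j)\le\rho j\qquad(0\le j\le k).
\label{eq:prefix}
\end{equation}
Call a label \emph{heavy} if $w_v>\rho$, and let $H$ be the set of heavy labels. The mean of $|\omega\cap H|$ under $q$ is $w(H)$. We can therefore choose $\omega_0$ with $q_{\omega_0}>0$ and
\begin{equation}
n_H:=|\omega_0\cap H|\ge w(H).
\label{eq:choice}
\end{equation}

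List the labels of $\omega_0$ in order of decreasing weight. Put the first $z_1$ into $B_1$, the next $z_2$ into $B_2$, and so on. Call a box \emph{full} if its surplus $e_a=w(B_a)-\rho z_a$ is non-negative. The mean weight in $B_a$ does not increase with $a$, so at this stage the full boxes are $B_1,\ldots,B_p$, for some $p\ge0$. Now add the labels outside $\omega_0$ one at a time, each to a box that is not yet full, or to any box if all are full. The first condition of the lemma holds by construction.

Suppose that some box is not full at the end. Let $r$ be the number of boxes that became full during the additions, so that $p+r\le k-1$. The surpluses of all boxes add up to $(1-\rho)m=\rho(k-1)$, and those of the boxes that are not full are negative. Hence
\begin{equation}
\sum_{a\ {\rm full}}e_a>\rho(k-1)\ge\rho(p+r).
\label{eq:contra}
\end{equation}
No label was added to a full box. Thus $e_a=\sum_{v\in B_a}(w_v-\rho)$ for $a\le p$. A box that became full on receiving the label $v$ has $e_a<w_v\le\rho+\max(w_v-\rho,0)$.

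If $H\subseteq\omega_0$, no added label is heavy, and the $r$ later boxes have a total surplus of at most $\rho r$. The first $p$ boxes have a total surplus of at most $(1-\rho)(z_1+\cdots+z_p)\le\rho p$, by (\ref{eq:prefix}). This contradicts (\ref{eq:contra}).

Otherwise, $|H|\ge n_H+1$. Since the boxes are disjoint, the estimates above and (\ref{eq:choice}) give
\[
\sum_{a\ {\rm full}}e_a\ \le\ \rho r+\sum_{v\in H}(w_v-\rho)\ \le\ \rho r+n_H-\rho(n_H+1)=\rho(r-1)+(1-\rho)n_H .
\]
The box $B_{p+1}$ was not full at first, so it contains a label of $\omega_0$ that is not heavy. Therefore $n_H<z_1+\cdots+z_{p+1}$, and (\ref{eq:prefix}) gives $(1-\rho)n_H\le\rho(p+1)$. This again contradicts (\ref{eq:contra}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $z$ attain the maximum in (\ref{eq:V}), and number the restaurants so that its non-zero entries are $z_1,\ldots,z_k$. Then $k\le\min(K,m)$. Given any $q$, let $f$ send the box $B_a$ of the lemma to restaurant $a$. Since $X(f,\omega_0)=z$, every $\nu$ allowed in (\ref{eq:Phi}) lies in $\Pi(z)$. As payoffs are non-negative,
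\[
\sum_v w_v\,u(f(v),\nu)=\sum_a w(B_a)\,u(a,\nu)\ge\rho\sum_a z_a\,u(a,\nu)\ge\rho V .
\]
Thus $\Phi(q)\ge\rho V$ for all $q$, and Theorem~\ref{thm:value} gives the lower bound.

For equality, put $k=\min(K,m)$. If $K>k$, let the extra options be other names for restaurant $k$. Give the restaurants positive integer capacities $z_1,\ldots,z_k$ with sum $m$. Let there be $k-1$ outsiders, who also choose restaurants, and let the signal be the attendance. There are $m+k-1$ agents, so some restaurant is within its capacity. The first such restaurant $a$ pays $1/z_a$ to each visitor, and the others pay nothing.

All agents together earn at most $1$ per day. With $X=z$, the followers earn exactly $1$, so $V=1$. If each outsider uses the strategy of the followers, all agents are exchangeable, and the followers expect at most $m/(m+k-1)$ per day.
\end{proof}

The outsiders in this example need neither communication nor any knowledge of current choices. For $k=2$ and $z_1=z_2=N$, the example is precisely the MG with one outsider.

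The case $k=m\ge2$ shows how much is gained by repetition. If some restaurant has no follower, outsiders who see this can leave the first such restaurant empty and overfill all earlier ones. So on the first day the followers can earn something only if their choices are all different, which has probability at most $m!/m^m$. Their long-time payoff is nevertheless $m/(2m-1)$.

\section{A Single Optimal Rule for the Minority Game}
\label{sec:mg}

The strategy of Section~\ref{sec:strategy} is elaborate, and depends on $m$. In the MG, both drawbacks can be removed. By the \emph{lazy rule} with probabilities $\epsilon_t$, we mean the following version of the rule of Ref.~\cite{rmk}. On the first day, toss a fair coin. After winning on day $t$, stay. After losing on day $t$, shift with probability $\epsilon_t$.

\begin{theorem}
\label{thm:mg}
In the MG with $2N+1$ agents, of whom $m$ are followers,
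\begin{equation}
W=W_m:=\frac{m\mu}{2\mu+1},\qquad\mu=\lfloor m/2\rfloor .
\end{equation}
No strategy guarantees more, even if the outsiders see only the past attendance. For all $m$ and $N$, and all outsiders, the lazy rule with $\epsilon_t=t^{-1/2}$ gives $\liminf_T T^{-1}\sum_{t\le T}G_t\ge W_m$ almost surely. Against impartial outsiders, it gives each follower a long-time average of at least $\mu/(2\mu+1)$, almost surely.
\end{theorem}

\begin{proof}
If $m$ is even, let one outsider use the strategy of the followers. For either parity, there are then $2\mu+1$ exchangeable agents. The other outsiders are even in number, and split equally between the restaurants. At most $\mu$ of the exchangeable agents win on any day, so $\E\,G_t\le W_m$.

Now let the followers use the lazy rule. Let $L_t=m-G_t$ be the number of them who lose on day $t$, and put $F_t=(L_t-m/2)^2$. This depends only on their occupation vector, and not on which restaurant won. Given the history $\mathcal F_t$ up to the result of day $t$, the number $J_t$ who shift is binomial with parameters $L_t$ and $\epsilon_t$. Since $F_{t+1}=(L_t-J_t-m/2)^2$,
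\[
\E[F_{t+1}-F_t\,|\,\mathcal F_t]=\epsilon_tL_t(m+1-2L_t)+\epsilon_t^2L_t(L_t-1).
\]
Direct expansion gives
\[
(m+1)(m-L-W_m)-L(m+1-2L)=
\begin{cases}
2(L-\mu-1)^2,& m=2\mu+1,\\
2(L-\mu)(L-\mu-1),& m=2\mu .
\end{cases}
\]
Both expressions are non-negative for integer $L$. Hence
\begin{equation}
\E[F_{t+1}-F_t\,|\,\mathcal F_t]\le\epsilon_t(m+1)(G_t-W_m)+\epsilon_t^2m^2 .
\label{eq:drift}
\end{equation}

Set $\epsilon_t=t^{-1/2}$, divide by $\epsilon_t$, and sum over $t\le T$, with $m$ fixed. The last term contributes $O(\sqrt T)$. As $F_t$ is bounded, summation by parts gives $\sum_{t\le T}(F_{t+1}-F_t)/\epsilon_t=O(\sqrt T)$. The conditional probability that $F_{t+1}\ne F_t$ is at most $m\epsilon_t$. So the martingale differences $(F_{t+1}-\E[F_{t+1}|\mathcal F_t])/\epsilon_t$ have variance $O(\sqrt t)$, and their sum is almost surely $o(T)$. It follows that $\sum_{t\le T}(G_t-W_m)\ge-o(T)$ almost surely.

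For the last assertion, write $x_i(t)=\pm1$ for the choice of follower $i$, and $S_t=\pm1$ for the winning restaurant. Her payoff is $I_i(t)=[1+S_tx_i(t)]/2$. With impartial outsiders, we can generate the game in two steps. First generate all the occupation vectors, signals and numbers $J_t$, and call this information $\mathcal G$. Then choose the initial arrangement uniformly, and on each day choose uniformly which $J_t$ of the losers shift.

Given $\mathcal G$, the mean of $I_i(t)$ is $G_t/m$. Also, $x_i(t)$ is a Markov chain, and the mean of $x_i(t+1)$ given $x_i(t)$ is $\lambda_tx_i(t)+(1-\lambda_t)S_t$. Here $\lambda_t=1-J_t/L_t$, with $\lambda_t=0$ if $L_t=0$. For $t\le t'$, the conditional covariance of $I_i(t)$ and $I_i(t')$ is thus at most $\lambda_t\cdots\lambda_{t'-1}$ in absolute value. Since $\E[\lambda_t|\mathcal F_t]\le1-\epsilon_t$,
\[
\E\Big[\sum_{t\le T}\Big(I_i(t)-\frac{G_t}{m}\Big)\Big]^2\le\sum_{t,t'\le T}(1-T^{-1/2})^{|t-t'|}\le2T^{3/2}.
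\]
By Chebyshev's inequality and the Borel--Cantelli lemma, the sum in brackets is almost surely $o(T)$ along $T=j^3$. Its terms are bounded, so the same holds for all $T$.
\end{proof}

That a rule with one-day memory can enforce a relation between time averages, whatever the opponents do, is also the idea behind zero-determinant strategies and alliances~\cite{pd,hilbe}.

Theorem~\ref{thm:mg} has some immediate consequences. If all agents use the rule, each earns $N/(2N+1)$, as in the cycle of Ref.~\cite{rd}. If all but one use it, they still earn at least $N/(2N+1)$ per head. As there are at most $N$ winners, the remaining agent gets at most $N/(2N+1)$. The rule is thus a Nash equilibrium for long-time averages, although it never detects or punishes a deviation. An organized group of outsiders of even size gets at most $1/2$ per head, which it could secure in any case by splitting equally.

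The total guarantee can also be combined with the exact cycle. Run the protocol of Ref.~\cite{rd} on the days that are perfect squares, choosing arbitrarily on these days if its record becomes inconsistent. On the other days, run the lazy rule with its own count of days. If the protocol ends, change to the cycle, any follower without an ID taking the ID $0$. If the scheduled restaurant ever fails to win, restart the lazy rule and keep it for ever. When everyone follows, the cycle is reached almost surely. In general, either the lazy rule is used on all but a vanishing fraction of the days, or the schedule never fails and each follower earns $N/(2N+1)\ge W_m/m$.

\section{Time Required to Approach the Optimal Payoff}
\label{sec:time}

We first consider the MG, for which $m/2-1/2\le W_m\le m/2$.

\begin{theorem}
\label{thm:time}
(a) For all $m$ and $T$, and all outsiders, the lazy rule with the constant probability $\epsilon=1/(2\sqrt{mT})$ gives
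\[
\E\sum_{t\le T}G_t\ge W_mT-\sqrt{mT}.
\]
(b) Let $m$ be sufficiently large, let $T\le m$, and let there be at least $9\sqrt{m\ln m}$ outsiders, who see the current choices. Against every strategy, they can ensure that
\[
\E\sum_{t\le T}G_t\le\frac{mT}{2}-\frac{\sqrt{mT}}{100}.
\]
\end{theorem}

Under the conditions of (b), the least daily shortfall from $m/2$ is therefore of order $\sqrt{m/T}$. A vanishing fraction of hostile agents is enough to make a time of order $m$ necessary for a bounded shortfall.

\begin{proof}
For (a), sum the expectations of (\ref{eq:drift}), and use $\E F_1=m/4$ and $F_{T+1}\ge0$. This gives
\[
\sum_{t\le T}\E(G_t-W_m)\ge-\frac1{4\epsilon}-\epsilon mT=-\sqrt{mT}.
\]

For (b), let $D_t=\sum_i x_i(t)$ be the imbalance of the followers, and $Z_t$ that of all agents, so that $G_t=(m-D_t\sgn Z_t)/2$. The signal is $Z_t$, and the outsiders can make it any odd integer with $|Z_t-D_t|\le n-m$. Put
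\[
\bar D_t=m\int_0^1\sigma_t(\theta,Z_1,\ldots,Z_{t-1})\,d\theta,\qquad r=4\sqrt{m\ln m}.
\]
Define an auxiliary process, with law $\Prob_\gamma$, in which the restriction on $|Z_t-D_t|$ is ignored. If $|\bar D_t|\le r$, then $Z_t=\pm1$, with mean $\gamma\sgn D_t$. Otherwise, $Z_t$ is the odd integer nearest to $\bar D_t$, with ties broken upwards.

Under $\Prob_0$, the signals are independent of the seeds. Given the signals, $D_t$ is a sum of $m$ independent, identically distributed signs, with total mean $\bar D_t$. Let $\mathcal E$ be the event that $|D_t-\bar D_t|>r$ for some $t\le T$. Hoeffding's inequality gives $\Prob_0(\mathcal E)\le2m^{-7}$. Also, $\Prob_0(|D_t|\ge\sqrt m/2)\ge1/2$ for large $m$. This follows from the Berry--Esseen theorem when $|\bar D_t|\le r$, and from Chebyshev's inequality otherwise.

Take $\gamma=1/(10\sqrt T)$. The density $\mathcal L$ of $\Prob_\gamma$ with respect to $\Prob_0$ is the product of $1+\gamma Z_t\sgn D_t$ over the days with $|\bar D_t|\le r$. Hence $\E_0\mathcal L^2\le(1+\gamma^2)^T\le e^{0.01}$. By the Cauchy--Schwarz inequality, the two laws differ by at most $0.06$ on any event, and $\Prob_\gamma(\mathcal E)=O(m^{-7/2})$. In particular, $\E_\gamma|D_t|\ge0.22\sqrt m$.

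If $|\bar D_t|\le r$, the conditional mean of $D_t\sgn Z_t$ is $\gamma|D_t|$. If $|\bar D_t|>r$ and $|D_t-\bar D_t|\le r$, this quantity equals $|D_t|$. Therefore
\[
\E_\gamma\sum_{t\le T}\Big(\frac m2-G_t\Big)\ge\frac\gamma2\sum_{t\le T}\E_\gamma|D_t|-mT\,\Prob_\gamma(\mathcal E)\ge0.011\sqrt{mT}-o(1).
\]
Until $\mathcal E$ occurs, $|Z_t-D_t|\le2r+1\le n-m$, so the real outsiders can copy the auxiliary process. Their failure to do so afterwards changes the expectation by at most $mT\,\Prob_\gamma(\mathcal E)=o(1)$.
\end{proof}

For general games, Section~\ref{sec:strategy} gives no useful bound on the time. When the attendance is public, a polynomial time suffices to come within $K/4$ of $V$. This bound on the total daily loss does not grow with $m$.

\begin{theorem}
\label{thm:fast}
Suppose that the outsiders are agents who choose freely among the $K$ restaurants, that the signal is the full attendance vector, and that $0\le u\le1$. For every $T$, there is a strategy such that, for all outsiders,
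\[
\E\sum_{t\le T}G_t\ge\Big(V-\frac K4\Big)T-Km^{5/2}\sqrt{T\ln(m^3T)}-1 .
\]
\end{theorem}

\begin{proof}
Let $z$ attain $V$. Then $\sum_a z_au(a,h)\ge V$ for every attendance vector $h$ with $h_a\ge z_a$ for all $a$. Play one epoch of $T$ one-day blocks, with $M=m^3T$ and $R=Km^2$, and with the following plans and scores.

Given $q$, build the plan $f$ greedily. Assign the labels one at a time, each to a restaurant for which the current value of $e_a=w(f^{-1}(a))-z_a$ is least. At the end, $\sum_ae_a=0$. A restaurant with $e_a>0$ was least when it received its last label, so $\max_ae_a-\min_ae_a\le1$. It follows that $e_a\ge-1+1/K$ for all $a$. If $j\ge1$ of the $e_a$ are negative, with sum $-\Delta$, then $\Delta/j+\Delta/(K-j)\le1$, and so $\Delta\le K/4$.

If the announced $h$ has $h_a\ge z_a$ for all $a$, set $U(\omega)=\sum_{v\in\omega}u(f(v),h)$. Its mean under $q$ is $\sum_a(z_a+e_a)u(a,h)\ge V-K/4$. Otherwise, take the first $a$ with $h_a<z_a$, and set
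\[
U(\omega)=Km\,\big(|\omega\cap f^{-1}(a)|-z_a+1\big).
\]
Its mean under $q$ is $Km(e_a+1)\ge m\ge V$. In both cases, the values of $U$ lie in an interval of length $Km^2$.

If the labels are distinct and form $\omega^*$, then $U(\omega^*)=G_t$ in the first case, and $U(\omega^*)\le0\le G_t$ in the second. We now apply (\ref{eq:hedge}), with $\ln|\Omega_M|\le m\ln M$. Coinciding labels cost at most $mT\cdot m^2/M=1$ in all.
\end{proof}

For even $K$, the constant $K/4$ cannot be lowered. Take capacities $m/K$ and $K/2$ outsiders. Let the first $K/2$ restaurants that are within capacity (or all such, if there are fewer) pay $1$ to each visitor. Then $V=m/2$, and all agents together earn at most $m/2$. Outsiders who use the strategy of the followers hold them to $Vm/(m+K/2)$ per day. This falls short of $V$ by an amount that tends to $K/4$ for large $m$.

\section{Followers with Unequal Shift Probabilities}
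\label{sec:unequal}

We return to the MG, and drop the assumption that the followers agree on how often to shift. Let follower $i$ use the lazy rule with her own constant probability $\epsilon_i\in(0,1/2]$, and put $\kappa=\sum_i\epsilon_i$. The ratios of the $\epsilon_i$ are arbitrary. Agents with different time scales have been studied for the original learning rule of the MG in Ref.~\cite{mcz}. In this section, a long-time payoff means any limit point of the expected average payoff per day.

\begin{theorem}
\label{thm:unequal}
(a) If all $n=2N+1$ agents are followers, the long-time payoff of each is within $3n^2\kappa$ of $N/(2N+1)$.

(b) For all $m$ and all outsiders, the long-time total payoff of the followers is at least $\frac m2-\frac18\ln m-4-\kappa$.

(c) If the outsiders outnumber the followers and see their individual choices, there are probabilities $\epsilon_i$, with $\kappa$ arbitrarily small, for which they can hold this total to at most $\frac m2-\frac18\ln m+1$.
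\end{theorem}

All three parts concern the time average $c_i$ of $\E[S_tx_i(t)]$, since the payoff of follower $i$ is $(1+c_i)/2$. Let $C_{ij}$ be the time average of $\E[x_i(t)x_j(t)]$. We take the averages along a sequence of times for which they all converge.

The rule can be restated as follows: after day $t$, follower $i$ \emph{wakes} with probability $\epsilon_i$, and if she does, she sets $x_i(t+1)=S_t$. Given $\mathcal F_t$, the new choices are independent, with means $(1-\epsilon_i)x_i(t)+\epsilon_iS_t$. Hence, for $i\ne j$,
\[
C_{ij}=(1-\epsilon_i)(1-\epsilon_j)C_{ij}+\epsilon_i(1-\epsilon_j)c_j+\epsilon_j(1-\epsilon_i)c_i+\epsilon_i\epsilon_j .
\]
Put $r_i=\epsilon_i/(1-\epsilon_i)\le2\epsilon_i$ and $P_{ij}=r_i/(r_i+r_j)$, so that $P_{ij}+P_{ji}=1$. The equation becomes
\begin{equation}
C_{ij}=P_{ij}c_j+P_{ji}c_i+\zeta_{ij},\qquad
0\le\zeta_{ij}=\frac{r_ir_j(1-C_{ij})}{r_i+r_j}\le P_{ij}r_j+P_{ji}r_i .
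\label{eq:pair}
\end{equation}
This holds whatever the outsiders do.

\begin{proof}[Proof of (a)]
Suppose that all agents have woken before day $t$, and that their last waking times are distinct. Then the imbalance $D_t=\sum_ix_i(t)$ is $\pm1$. Indeed, if $N+2$ agents were in one restaurant, consider the one among them who woke last. The other $N+1$ were already there, so she would have chosen the other restaurant.

The probability that $i$ and $j$ last woke together is at most $\epsilon_i\epsilon_j/(\epsilon_i+\epsilon_j-\epsilon_i\epsilon_j)\le\min(\epsilon_i,\epsilon_j)$. Thus $\limsup_t\Prob(|D_t|>1)\le n\kappa/2$. When $|D_t|=1$, we have $S_t=-D_t$. With $d_i=c_i+1/n$, it follows that
\[
\Big|c_i+\sum_jC_{ij}\Big|\le\frac{n^2\kappa}{2},\qquad\Big|\sum_jd_j\Big|\le\frac{n^2\kappa}{2}.
\]
By (\ref{eq:pair}) and $C_{ii}=1$,
\[
c_i+\sum_jC_{ij}=\sum_jd_j+\sum_{j\ne i}P_{ji}(d_i-d_j)+\sum_{j\ne i}\zeta_{ij}.
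\]
The last sum is at most $4\kappa$, so the middle one is at most $2n^2\kappa$ in absolute value. Its terms all have one sign when $d_i$ is largest, and also when $d_i$ is smallest. In each of these two cases, keep only the term that joins the two extreme agents. Adding, and using $P_{ij}+P_{ji}=1$, we get $\max_id_i-\min_id_i\le4n^2\kappa$. Hence $|d_i|\le5n^2\kappa$ for all $i$. The payoff of agent $i$ is $N/n+d_i/2$.
\end{proof}

\begin{proof}[Proof of (b)]
For $y\in[0,1]^m$, put $\alpha_j=2y_j\sum_{i\ne j}y_iP_{ij}$. The matrix $C$ is positive semidefinite, so (\ref{eq:pair}) gives
\begin{equation}
0\le\sum_{i,j}y_iy_jC_{ij}\le\sum_jy_j^2+\sum_j\alpha_j(c_j+r_j).
\label{eq:psd}
\end{equation}
By Brouwer's fixed point theorem, we can choose $y$ with $y_j=1/\max\big(1,\,2\sum_{i\ne j}y_iP_{ij}\big)$ for all $j$. Then $0\le\alpha_j\le1$, and $\alpha_j=1$ unless $y_j=1$. For any set $I$ of followers,
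\begin{equation}
\Big(\sum_{j\in I}y_j\Big)^2-\sum_{j\in I}y_j^2=2\sum_{j\in I}y_j\sum_{i\in I,\,i\ne j}y_iP_{ij}\le|I| .
\label{eq:subset}
\end{equation}
In particular, at most two of the $y_j$ equal $1$. As $c_j\ge-1$, (\ref{eq:psd}) now gives
\begin{equation}
\sum_jc_j\ge-\sum_jy_j^2-2-2\kappa .
\label{eq:sumc}
\end{equation}

Order the followers so that $y_1\ge y_2\ge\cdots$, and put $A_k=\sum_{j\le k}y_j$ and $Q_k=\sum_{j\le k}y_j^2$. By (\ref{eq:subset}), $A_k^2\le k+Q_k\le2k$. Hence $y_k^2\le(A_k/k)^2\le2/k$, and $Q_k\le2+2\ln k$. Substituting this back gives $A_k\le\Gamma_k:=\sqrt{k+2+2\ln k}$.

Let $\beta_k=\Gamma_k-\Gamma_{k-1}$, with $\Gamma_0=0$. Since $y_k$ is non-negative and non-increasing, summation by parts gives $Q_m\le\sum_ky_k\beta_k$. By the Cauchy--Schwarz inequality, $Q_m\le\sum_k\beta_k^2$. Now $\beta_1^2=3$, and $\beta_k\le[1+2/(k-1)]/(2\sqrt k)$ for $k\ge2$. Therefore
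\[
Q_m\le3+\sum_{k=2}^m\Big[\frac1{4k}+\frac{2}{k(k-1)}\Big]\le\frac14\ln m+5 .
\]
The total payoff is $m/2+\frac12\sum_jc_j$, so (b) follows from (\ref{eq:sumc}).
\end{proof}

\begin{proof}[Proof of (c)]
Take $\epsilon_j=\xi^{m+1-j}$ with $\xi$ small, so that follower $1$ is the slowest. Put $\ell_j=m-j+3$. Define functions $g_j$ of $x_1,\ldots,x_j$ by $g_0=0$ and
\[
g_j=g_{j-1}-\delta_j(x_j-g_{j-1}),\qquad
\delta_j=\begin{cases}1/(2\ell_j),&|g_{j-1}|\le1/2,\\ 0,&\text{otherwise.}\end{cases}
\]
Then $|g_j|\le3/4$. The outsiders can make either restaurant lose by all going there. They do so at random, in such a way that $S_t$ has mean $g_m(x(t))$. The vector $x(t)$ is then an irreducible Markov chain. Take a sequence $\xi\to0$ along which its stationary law converges, and let $\langle\cdot\rangle$ denote averages in the limit law. The time average $c_j$ tends to $\langle g_mx_j\rangle$.

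Let $\phi$ be any function of $x_{<j}=(x_1,\ldots,x_{j-1})$. In the stationary state, the mean change of $\phi x_j$ in a day is zero. It is also equal to $\epsilon_j\E[\phi\,(g_m-x_j)]+O(\epsilon_1+\cdots+\epsilon_{j-1})$. Dividing by $\epsilon_j$ and letting $\xi\to0$, we find
\[
\langle x_j\,|\,x_{<j}\rangle=\langle g_m\,|\,x_{<j}\rangle .
\]
Suppose that $\langle g_m|x_1,\ldots,x_j\rangle=g_j$, as is true for $j=m$. Then $\bar x=\langle x_j|x_{<j}\rangle$ satisfies $\bar x=g_{j-1}-\delta_j(\bar x-g_{j-1})$, so $\bar x=g_{j-1}$. By downward induction, both sides of the last display equal $g_{j-1}$ for every $j$.

Thus $g_j$ is a martingale, and $\langle g_{j-1}^2\rangle\le\sum_{i<j}1/(4\ell_i^2)\le1/(4\ell_j)$. In both cases of the definition, $\delta_j(1-g_{j-1}^2)\ge(1-4g_{j-1}^2)/(2\ell_j)$. Hence
\[
\langle g_mx_j\rangle=\langle g_jx_j\rangle=\langle g_{j-1}^2\rangle-\langle\delta_j(1-g_{j-1}^2)\rangle\le-\frac1{4\ell_j}+\frac1{2\ell_j^2}.
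\]
Summing over $\ell_j=3,\ldots,m+2$ gives at most $-\frac14\ln(m/3)+\frac14$. This proves (c) for all sufficiently small $\xi$ in the sequence.
\end{proof}

\section{Summary and Concluding Remarks}
\label{sec:summary}

We have found the long-time payoff that $m$ interchangeable agents can guarantee without communication, in any finite game whose payoffs are non-negative and are determined by one's own choice and a public signal. It is at least $m/(m+\min(K,m)-1)$ of what central direction would guarantee against outsiders who see the current choices. In the games that attain this bound, the outsiders need only imitate the coalition.

These results bear on both difficulties raised by Rajpal and Dhar. In the MG, a tacit coalition can never guarantee more than $N/(2N+1)$ per member, as $\mu\le N$. The larger payoff $1/2$ of an organized pair cannot be guaranteed without some prior arrangement. On the other hand, agents need not be unanimous in order to coordinate. The lazy rule gives its users the best possible guarantee, however many they are. If they use different constant shift probabilities with a bounded sum, the worst-case daily loss of the whole group grows only as $\frac18\ln m$.

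Our statements concern guaranteed payoffs. They do not exclude that a group earns more against outsiders who fail to respond to it. Also, the formula of Theorem~\ref{thm:value} is for outsiders who see the current choices. Against less informed outsiders it remains a lower bound, and it is still exact in the MG. In other games, a centrally directed coalition may then exceed $V$ by randomizing in secret, and we have not compared the two kinds of coalition in that case. It would also be of interest to know whether the sharp factor in Theorem~\ref{thm:ratio} can always be approached in polynomial time when the attendance is public, and which games, besides the MG, have one strategy that is optimal for all $m$.

\begin{thebibliography}{99}
\bibitem{cz} D. Challet and Y.-C. Zhang, \emph{Emergence of cooperation and organization in an evolutionary game}, Physica A \textbf{246}, 407 (1997).
\bibitem{rmk} G. Reents, R. Metzler and W. Kinzel, \emph{A stochastic strategy for the minority game}, Physica A \textbf{299}, 253 (2001); arXiv:cond-mat/0007351.
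\bibitem{dsc} D. Dhar, V. Sasidevan and B. K. Chakrabarti, Physica A \textbf{390}, 3477 (2011); arXiv:1102.4230.
\bibitem{sd} V. Sasidevan and D. Dhar, \emph{Strategy switches and co-action equilibria in a minority game}, Physica A \textbf{402}, 306 (2014); arXiv:1212.6601.
\bibitem{rd} H. Rajpal and D. Dhar, \emph{Achieving perfect coordination amongst agents in the co-action minority game}, arXiv:1802.06770 (2018).
\bibitem{ch} V. P. Crawford and H. Haller, \emph{Learning how to cooperate: optimal play in repeated coordination games}, Econometrica \textbf{58}, 571 (1990).
\bibitem{kpr} C. Kuzmics, T. Palfrey and B. W. Rogers, \emph{Symmetric play in repeated allocation games}, J. Econ. Theory \textbf{154}, 25 (2014).
\bibitem{cf} L. Cigler and B. Faltings, \emph{Symmetric subgame-perfect equilibria in resource allocation}, J. Artif. Intell. Res. \textbf{49}, 323 (2014).
\bibitem{rss} J. Renault, S. Scarlatti and M. Scarsini, \emph{A folk theorem for minority games}, Games Econ. Behav. \textbf{53}, 208 (2005).
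\bibitem{vsk} B. von Stengel and D. Koller, \emph{Team-maxmin equilibria}, Games Econ. Behav. \textbf{21}, 309 (1997).
\bibitem{brice} L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee and K. S. Thejaswini, \emph{Randomise alone, reach as a team}, arXiv:2603.07094 (2026).
\bibitem{gat} Y. Guan, M. Afshari and P. Tsiotras, \emph{Zero-sum games between large-population teams: reachability-based analysis under mean-field sharing}, arXiv:2303.12243 (2023).
\bibitem{am} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information} (MIT Press, 1995).
\bibitem{blackwell} D. Blackwell, \emph{An analog of the minimax theorem for vector payoffs}, Pacific J. Math. \textbf{6}, 1 (1956).
\bibitem{hill} T. P. Hill, \emph{Partitioning general probability measures}, Ann. Probab. \textbf{15}, 804 (1987).
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games} (Cambridge University Press, 2006).
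\bibitem{pd} W. H. Press and F. J. Dyson, \emph{Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent}, Proc. Natl. Acad. Sci. USA \textbf{109}, 10409 (2012).
\bibitem{hilbe} C. Hilbe, B. Wu, A. Traulsen and M. A. Nowak, \emph{Cooperation and control in multiplayer social dilemmas}, Proc. Natl. Acad. Sci. USA \textbf{111}, 16425 (2014).
\bibitem{mcz} G. Mosetti, D. Challet and Y.-C. Zhang, \emph{Minority games with heterogeneous timescales}, arXiv:physics/0509078 (2005).
\end{thebibliography}

\end{document}
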